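# Lifting features above shot noise in quantum extreme learning through reuploading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoding each of $p$ inputs $L$ times gives a quantum model $(2L+1)^p$ Fourier frequencies, whether the gates act side by side or one after another. With finitely many shots, however, a feature is useful only if its signal exceeds the measurement noise. We ask how many such features the best quantum extreme learning machine can have. We first treat parallel encodings, and reuploading without entanglement between inputs. For both we determine the logarithm of this number up to a constant factor. With fixed $L$ and polynomially many shots, the number is only quasi-polynomial in $p$. We then show that entangling reuploads break this limit with a single shot. Two reuploads give $\exp(p^{1/9-o(1)})$ features, any large fixed $L$ gives $\exp(p^{1-O(1/\sqrt L)})$, and $L=p^\alpha$ gives $L^{(1-o(1))p}$, which is optimal. The features are commuting Pauli strings whose population covariance tends to the identity.

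## I. Introduction

A quantum extreme learning machine (QELM) feeds the expectation values of a fixed circuit into a linear regression. Meyer et al. [1] study its generalization through the population covariance $\Sigma$ of these features. In their analysis, data reuploading [2] enlarges the Fourier spectrum and can raise the small eigenvalues of $\Sigma$, while finite sampling adds a diagonal noise matrix $D$.

These two effects compete. In a direction where $D$ dominates $\Sigma$, the model mostly fits measurement noise. This suggests a question: *for given numbers of encodings and shots, how many features can any QELM keep above the noise?*

The Fourier spectrum suggests that the arrangement of the gates is irrelevant, because parallel and sequential encodings have the same frequencies [3]. Estimation theory points the same way. Parallel strategies are optimal for group-covariant tasks [4], although sequential ones can win in other discrimination problems [5].

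The closest earlier work is that of Hu et al. [6], who compute the noise-resolvable functions, or *eigentasks*, of a given device. Polloreno [7] argues for capacity limits under a restriction on circuit complexity, which we do not impose. Other works bound individual Fourier coefficients [8, 9]. We know of no earlier determination of the optimum over circuits, or of its dependence on the order of the encodings.

We obtain three results. First, we solve the problem, up to a constant in the exponent, for parallel encodings and for reuploading that does not entangle different inputs. Second, we show that two entangling reuploads already resolve superpolynomially more features. Third, we find the leading exponent for general circuits when $L$ is any positive power of $p$. It equals that of the entire Fourier spectrum.

## II. Results

**Learning setup and resolved features.** We use the Pauli-encoded QELM of Ref. [1],

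$$
\psi(x)=U_{L+1}G(x)U_L\cdots G(x)U_1|0\rangle,\qquad G(x)=\bigotimes_{i=1}^p\operatorname{diag}(1,e^{\mathrm ix_i})\otimes I .
$$

The reservoirs $U_j$ are arbitrary unitaries, and any finite number of hidden qubits is allowed. Mixed initial states are covered by purification. The input is uniform on $[0,2\pi)^p$. For any input density, this law gives the covariance $\Sigma_\infty$ reached at large input strength [1].

Observables $O_1,\dots,O_d$ define features $\phi_k(x)=\langle O_k\rangle_x$. With $m$ shots per observable, the measured features have covariance $\Sigma+D$, where

$$
\Sigma=\mathbb E[\phi\phi^\top],\qquad D=\tfrac1m\operatorname{diag}(\sigma_k^2),\qquad \sigma_k^2=\mathbb E\big[\langle O_k^2\rangle_x-\phi_k(x)^2\big].
$$

We call the $d$ features **resolved** if $\Sigma$ is invertible and

$$
D\preceq\Sigma. \tag{1}
$$

For a teacher $w_*^\top\phi$, the best linear readout of the measured features has excess risk $w_*^\top(\Sigma-\Sigma(\Sigma+D)^{-1}\Sigma)w_*$. Thus (1) says exactly that shot noise destroys at most half of the signal of every teacher.

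**Three architectures with one spectrum.** Let $\mathcal N(p,L,m)$ be the largest number of resolved features over all reservoirs and observables. We compare it with two restricted optima.

- $\mathcal N_{\rm par}$ allows one encoding layer containing $L$ copies of each gate. The probe state may be arbitrarily entangled.
- $\mathcal N_{\rm loc}$ allows $L$ reuploads of each input in its own register. The registers meet only in the final reservoir.

All three classes have the frequency set $\Omega=\{-L,\dots,L\}^p$, and all allow arbitrary joint observables.

**The limit of parallel and local encodings.** Put $u=L^2\log(m+1)$ and assume $\log(m+1)\le p$. For either restricted optimum $\mathcal N_*$, Theorem 1 gives

$$
\log\mathcal N_*=\begin{cases}\Theta\big(u\log(2p/u)\big),&15\le u\le p,\\[2pt] \frac p2\log(u/p)+O(p),&u\ge p.\end{cases} \tag{2}
$$

With polynomially many shots, these architectures need $L=\Omega(\sqrt{p/\log p})$ to resolve $2^p$ features.

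**The effect of entangling reuploads.** Let $\Lambda_p=\exp(C\sqrt{\log p\log\log p})=p^{o(1)}$, with $C$ a suitable absolute constant. For large $p$ and all $L\ge\Lambda_p$, Proposition 1 and Theorem 2 give

$$
(L/\Lambda_p)^p\le\mathcal N(p,L,1)\le\mathcal N(p,L,m)\le(m+1)(L+1)^p. \tag{3}
$$

Hence $p^{o(1)}$ reuploads and one shot suffice for $2^p$ features. If $L=p^{\alpha+o(1)}$ with $\alpha>0$, and $m$ is polynomial in $p$, then

$$
\frac{\log\mathcal N}{\log|\Omega|}\to1,\qquad \frac{\log\mathcal N_*}{\log|\Omega|}\to\max\Big\{0,\,1-\frac1{2\alpha}\Big\}.
$$

The separation persists at constant depth. For fixed integers $h\ge1$ and $\ell\ge2$,

$$
\log\mathcal N(p,h\ell,1)\ge p^{\theta-o(1)},\qquad \theta=\frac h{h+2}\cdot\frac{\ell-1}{\ell+1}. \tag{4}
$$

The table compares the logarithms of the feature counts.

| Encodings per input | Parallel or local, $m=p$ | Entangling reuploads, $m=1$ |
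|---|---|---|
| $L=2$ | $\Theta(\log^2p)$ | at least $p^{1/9-o(1)}$ |
| large fixed $L$ | $\Theta(\log^2p)$ | at least $p^{1-O(1/\sqrt L)}$ |
| $L=p^\alpha$, $0<\alpha\le\frac12$ | $p^{2\alpha+o(1)}$ | $(\alpha+o(1))\,p\log p$ |
| $L=p^\alpha$, $\alpha>\frac12$ | $(\alpha-\frac12+o(1))\,p\log p$ | $(\alpha+o(1))\,p\log p$ |

**Conditioning and correlations.** The circuits behind (3) and (4) use Pauli $Z$-strings, so one measurement yields all their features. With $z=\Sigma^{-1/2}\phi$ and $\varepsilon=1/\log p$, they satisfy

$$
(1-\varepsilon)I\preceq\Sigma\preceq I,\qquad \lambda_{\max}\big(\operatorname{Cov}(z\otimes z)\big)\le36\,\varepsilon d. \tag{5}
$$

Both quantities singled out in Ref. [1] are therefore favourable. The condition number tends to one, and the correlation measure is $o(d)$. Unlike the isotropic features of a 2-design, these features do not concentrate.

## III. Discussion

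The Fourier spectrum does not determine how many features survive sampling. Entanglement without reuploading and reuploading without entanglement obey the same law (2). Together they can resolve $|\Omega|^{1-o(1)}$ features.

The conclusion also holds when all features share their shots. Eigentasks [6] with signal-to-noise ratio at least one are resolved in the sense of (1), so our upper bounds count them too. Our constructions already work with one shared shot.

The results describe what is possible in principle. We do not bound the gate complexity of the reservoirs or optimize the number of hidden qubits, and we do not derive a risk curve from (5). We also do not know whether the exponent in (4) is optimal. In particular, it remains open whether a fixed $L$ can resolve $e^{\Omega(p)}$ features with polynomially many shots.

## IV. Methods

**One operator controls every readout.** We bound all choices of observables through the pretty good measurement [10] of the encoded states. Its transition operator $\mathcal A$ is a Berezin transform [11]. For parallel encodings, the eigenvalues of $\mathcal A$ are autocorrelations of the probe amplitudes. We bound them by a Young inequality on a box, tensorized as in Beckner's work [12].

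**Sums of cosines from few uploads.** Entangled probes can measure linear combinations of phases [13], and signal processing can turn a probability into a phase [14]. The two ideas have been combined in parallel amplitude estimation [15]. We prove a constant-depth version. With $\ell$ uploads it measures $\sum_i\cos x_i$ to accuracy about $p^{1/(\ell+1)}$. Once $\ell\ge2$, this is far below the fluctuation $\sqrt p$ of the sum.

**Reproducible outcomes.** If two runs on the same input almost always return the same high-entropy string, its parities give many nearly noiseless features. This is the goal of consistent phase estimation [16] and replicable rounding [17]. Rounding a fixed estimate incurs an isoperimetric cost of order $\sqrt p$ [17, 18].

We avoid this cost by measuring short lists of candidate roundings again along a tree. The randomization uses exponential races [19], nested as in Ruelle's cascades [20]. A recursion with a similar subpolynomial loss appears in the tilings of Naor and Regev [21].

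# Supplementary Material

## A. Notations

Logarithms are natural unless marked otherwise. Function norms refer to the real space $L^2$ of the input law, and $\|\cdot\|_F$ is the Frobenius norm. For $y>0$ we set

$$
\vartheta(y)=\sum_{j\in\mathbb Z}e^{-yj^2}\le1+\min\Big\{\frac2{e^y-1},\sqrt{\frac\pi y}\Big\}.
$$

We also set $\tau_\ell(R)=\sum_{r>\ell}(2R)^r/r!$. Since $r!\ge(r/e)^r$,

$$
\tau_\ell(R)\le2\Big(\frac{2eR}{\ell+1}\Big)^{\ell+1}\qquad\text{if }\ell+1\ge4eR. \tag{6}
$$

A *batch of overlap $K$* is a list of nonzero vectors with entries in $[-1,1]$, such that each coordinate is nonzero in at most $K$ of them.

## B. Overview

Section C proves the upper bounds and settles the restricted architectures. Section D constructs the reuploading circuits. Section E proves four auxiliary lemmas. We use two published results.

**Matrix Fejér–Riesz theorem [22].** A matrix-valued trigonometric polynomial of degree at most $\ell$ that is positive semidefinite for all $x$ equals $Q(e^{\mathrm ix})^\dagger Q(e^{\mathrm ix})$, where $Q$ is a matrix polynomial of degree at most $\ell$.

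**Phase estimation [23, Theorem 11].** For $M>2$, a Fourier measurement of $M^{-1/2}\sum_{t=0}^{M-1}e^{\mathrm it\varphi}|t\rangle$ estimates $\varphi$ modulo $2\pi$ within $2\pi/M$, with probability at least $8/\pi^2$.

## C. Parallel and Local Encodings

### 1. A Trace Bound for Every Circuit

Let $\bar\rho=\mathbb E[\psi\psi^\dagger]$. Negative powers are taken on its support, which contains every $\psi(x)$. Let $\mathcal A$ be the integral operator with kernel

$$
\mathcal A(x,y)=\big|\psi(x)^\dagger\bar\rho^{-1/2}\psi(y)\big|^2 .
$$

This kernel is symmetric, integrates to one in each variable, and does not depend on the final reservoir.

**Proposition 1.** *If $d$ features are resolved with $m$ shots, then $d\le(m+1)^q\operatorname{Tr}\mathcal A^q$ for every $q>0$. In particular, $\mathcal N\le(m+1)(L+1)^p$.*

*Proof.* For Hermitian $X$, define $(\mathcal TX)(x)=\psi(x)^\dagger\bar\rho^{-1/4}X\bar\rho^{-1/4}\psi(x)$. Then $\mathcal A=\mathcal T\mathcal T^*$. The feature $f=\langle O\rangle$ equals $\mathcal T(\bar\rho^{1/4}O\bar\rho^{1/4})$. It therefore lies in the range of $\mathcal A$, and

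$$
\langle f,\mathcal A^{-1}f\rangle\le\operatorname{Tr}(\bar\rho^{1/2}O\bar\rho^{1/2}O)\le\operatorname{Tr}(\bar\rho O^2), \tag{7}
$$

where the last step is Cauchy–Schwarz.

Define $V_{kl}=\mathbb E[\operatorname{Re}\langle O_kO_l\rangle-\phi_k\phi_l]$. This matrix is positive semidefinite and has diagonal $mD$. Thus $V=mD^{1/2}V_0D^{1/2}$ with $V_0\succeq0$ and $\operatorname{Tr}V_0\le d$. Condition (1) gives $D^{1/2}\Sigma^{-1}D^{1/2}\preceq I$, so $\operatorname{Tr}(\Sigma^{-1}V)\le md$.

The functions $z_k$ are orthonormal features of the observables $\sum_l(\Sigma^{-1/2})_{kl}O_l$. By (7),

$$
\sum_k\langle z_k,\mathcal A^{-1}z_k\rangle\le\operatorname{Tr}\big(\Sigma^{-1}(\Sigma+V)\big)\le(m+1)d .
$$

Let $(a_j,e_j)$ be the eigenpairs of $\mathcal A$ with $a_j>0$, and put $t_j=\sum_k\langle z_k,e_j\rangle^2$. Then $t_j\le1$, $\sum t_j=d$ and $\sum t_j/a_j\le(m+1)d$. Jensen's inequality for $y\mapsto y^{-q}$ yields

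$$
\operatorname{Tr}\mathcal A^q\ge\sum_jt_ja_j^q\ge d\,(m+1)^{-q}.
$$

Finally, $\operatorname{Tr}\mathcal A=\mathbb E(\psi^\dagger\bar\rho^{-1/2}\psi)^2\le\mathbb E\,\psi^\dagger\bar\rho^{-1}\psi=\operatorname{rank}\bar\rho$. This is at most $(L+1)^p$, the number of Fourier coefficients of $\psi$. ∎

### 2. The Optimal Number of Features

**Theorem 1.** *Let $u=L^2\log(m+1)$ and $\log(m+1)\le p$. Then (2) holds for $\mathcal N_{\rm par}$ and $\mathcal N_{\rm loc}$, with absolute constants.*

*Proof.* **Upper bound.** We claim that in both classes

$$
\operatorname{Tr}\mathcal A^q\le\vartheta\big(q/(21L^2)\big)^p\qquad(q\ge1). \tag{8}
$$

A parallel state has the form $\sum_{j\in\{0,\dots,L\}^p}g_je^{\mathrm ij\cdot x}|j\rangle$, with orthonormal $|j\rangle$, $g_j\ge0$ and $\|g\|_2=1$. Hence $\mathcal A(x,y)=|\sum_jg_je^{\mathrm ij\cdot(y-x)}|^2$. Its eigenvalues are $a(\omega)=\sum_jg_jg_{j+\omega}$, and Lemma 2 gives (8). For a local encoding, $\mathcal A$ is a tensor product of one-input operators, and Lemma 3 gives (8).

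Taking $q=21L^2y$ in Proposition 1, we obtain

$$
\log\mathcal N_*\le21uy+p\log\vartheta(y).
$$

The choice $y=\log(1+p/u)$ gives $21u\log(1+p/u)+2u$. The choice $y=p/u$ gives $21p+p\log(1+\sqrt{\pi u/p})$. Both satisfy $q\ge1$, because $p/u\ge L^{-2}$.

**Lower bound.** Give each input the normalized amplitudes $g_j\propto\sin\frac{\pi(j+1)}{L+2}$ on the states $|1^j0^{L-j}\rangle$. This product state belongs to both classes.

Its one-input autocorrelation satisfies $a(1)=\cos\frac\pi{L+2}$. Let $T_r$ denote the shift by $r$ on $\ell^2(\mathbb Z)$. Since $\|g-T_rg\|\le|r|\,\|g-T_1g\|$,

$$
1-a(r)\le\frac{\pi^2r^2}{2(L+2)^2}.
$$

For $|r|\le(L+2)/3$, the right side is below $0.55$. Using $1-t\ge e^{-3t/2}$ on $[0,0.55]$, we get $a(r)^2\ge e^{-15r^2/L^2}$. Consequently $a(\omega)^2\ge1/(m+1)$ on

$$
\mathcal B=\big\{\omega\in\mathbb Z^p:\ \|\omega\|_\infty\le(L+2)/3,\ \|\omega\|_2^2\le u/15\big\}.
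$$

For each pair $\pm\omega\in\mathcal B\setminus\{0\}$, let $S_\omega=\sum_j|j\rangle\langle j+\omega|$. Measure $(S_\omega+S_\omega^\dagger)/2$ and $(S_\omega-S_\omega^\dagger)/2\mathrm i$. The features are $a(\omega)\cos(\omega\cdot x)$ and $a(\omega)\sin(\omega\cdot x)$.

Since $\|S_\omega\|\le1$ and $\mathbb E\langle S_\omega^2\rangle=0$, each of these observables has $\mathbb E\langle O^2\rangle\le1/2$. Thus $\sigma^2\le(1-a^2)/2\le ma^2/2$. The covariance is diagonal with entries $a^2/2$, so (1) holds. Including the identity gives $|\mathcal B|$ resolved features.

If $15\le u\le p$, then $|\mathcal B|\ge\binom p{\lfloor u/15\rfloor}\ge(15p/u)^{u/30}$. If $u\ge p$, then $\mathcal B$ contains the integer points of the cube of radius $\sqrt{u/(15p)}\le L/3$. Hence $|\mathcal B|\ge(u/(15p))^{p/2}$. ∎

## D. Entangling Reuploads

### 1. Estimating Sums of Cosines

**Proposition 2.** *Fix a batch of overlap $K$ in $\mathbb R^p$. Let $\ell\ge1$, $0<\Delta\le p$ and $0<\eta<1/2$, and put*

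$$
R=C_0K\log(Kp/\eta)/\Delta
$$

*with $C_0$ a sufficiently large absolute constant. There is a circuit with $\ell$ uploads that, for every $x$, estimates all sums $S_y=\sum_iy_i\cos x_i$ in the batch within $\Delta$, except with probability $\eta+p\,\tau_\ell(R)$.*

*Proof.* **One input.** Fix a finite set $A\subset[-R,R]$ and write $\tau=\tau_\ell(R)$. Let $E(x)$ have entries $e^{\mathrm i(a-b)\cos x}$ for $a,b\in A$. With $v_j=((a/R)^j)_{a\in A}$ and $w_{jk}=R^{j+k}/(j!\,k!)$,

$$
E(x)=\sum_{j,k\ge0}w_{jk}\,\mathrm i^{\,j-k}(\cos x)^{j+k}\,v_jv_k^\top .
$$

Split $E=E_\le+E_>$ according to whether $j+k\le\ell$. The entries of $E_\le$ are Taylor polynomials in $(a-b)\cos x$, so its diagonal equals one.

Define the constant matrix $F=\sum_{j+k>\ell}w_{jk}v_jv_j^\top$. Since $w_{jk}=w_{kj}$, every complex vector $\zeta$ satisfies

$$
|\zeta^\dagger E_>\zeta|\le\sum_{j+k>\ell}w_{jk}|v_j^\top\zeta|\,|v_k^\top\zeta|\le\zeta^\dagger F\zeta .
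$$

The diagonal entries of $F$ are at most $\tau$. Increase them to exactly $\tau$. Then

$$
\Gamma(x):=\frac{E_\le(x)+F}{1+\tau}\succeq\frac{E(x)}{1+\tau}\succeq0. \tag{9}
$$

The matrix $\Gamma$ has unit diagonal and degree at most $\ell$. Apply the Fejér–Riesz theorem to its transpose. This gives unit vectors $\chi_a(x)$, polynomial of degree at most $\ell$ in $e^{\mathrm ix}$, with $\chi_b^\dagger\chi_a=\Gamma_{ab}$. By Lemma 4, each can be prepared with $\ell$ uploads.

**Many inputs.** Take a control state $\sum_t\alpha_t|t\rangle$ and numbers $a_i(t)\in[-R,R]$. Controlled on $t$, prepare $\bigotimes_i\chi_{a_i(t)}(x_i)$ in fresh registers. Only the reservoirs need to be controlled, so this takes $\ell$ uploads.

The reduced control state has entries $\alpha_t\bar\alpha_{t'}\prod_i\Gamma_{a_i(t),a_i(t')}(x_i)$. By (9) and the Schur product theorem, it dominates $(1+\tau)^{-p}$ times the projector onto the ideal state

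$$
\sum_t\alpha_t\exp\Big(\mathrm i\sum_ia_i(t)\cos x_i\Big)|t\rangle .
$$

Every measurement event therefore has at least $1-p\tau$ times its ideal probability.

**Estimation.** Let $M=\lceil2\pi p/\Delta\rceil$. The batch has at most $Kp$ vectors. For each vector $y$, use $J=O(\log(Kp/\eta))$ registers $t_{y,r}\in\{0,\dots,M-1\}$ in uniform superposition. Set

$$
a_i(t)=\frac1p\sum_{y,r}t_{y,r}\,y_i,\qquad\text{so that}\qquad|a_i(t)|\le\frac{2\pi KJ}\Delta\le R .
$$

The ideal state is a product of phase-estimation states for the phases $S_y/p\in[-1,1]$. There is no wrap-around, since $2\pi/M\le1$. Each register estimates $S_y$ within $\Delta$ with probability at least $8/\pi^2$. By Hoeffding's inequality and a union bound, all medians are accurate with probability at least $1-\eta$. ∎

### 2. Reproducible Rounding

In one *round*, an algorithm chooses a batch of overlap $K$ in $\mathbb R^k$. For each $y$ in the batch, it receives an estimate of $\langle y,\xi\rangle$, where $\xi$ is unknown.

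**Proposition 3.** *Let $k\ge2$, $h\ge1$, $Q\ge1$ and $0<\eta<1/2$. Put*

$$
b=\lceil k^{1/h}\rceil,\quad\beta=2+\log\frac{2^{h+2}hk}\eta,\quad K=\Big\lceil e^4\log\frac{hk}\eta\Big\rceil,\quad\Delta=\frac\eta{12b\beta^h}.
$$

*There are an $h$-round algorithm and a map $c^*:[-Q,Q]^k\to\mathbb Z^k$, both determined by a random seed, with the following property. For each $\xi$, with probability at least $1-3\eta$ over the seed, $\|c^*(\xi)-\xi\|_\infty\le3/2$ and the algorithm outputs $c^*(\xi)$ for every sequence of $\Delta$-accurate answers.*

*Proof.* **The scores.** Place the $k$ coordinates at level zero of a tree with root at level $h$ and at most $b$ children per node. A candidate at node $v$ assigns an integer in $[-Q-1,Q+1]$ to each leaf below $v$. Subscripts denote restrictions.

The seed consists of independent standard exponential variables $\mathsf E_v(c)$, one for each internal node and candidate. Define scores at leaves $i$ and internal nodes $v$ by

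$$
r_i(c)=c\,\xi_i-\frac{c^2}2,\qquad r_v(c)=\beta\sum_{w\text{ child of }v}r_w(c_w)-\log\mathsf E_v(c).
$$

At level $j$, the score equals $\beta^j\langle c,\xi_v\rangle$ plus a term independent of $\xi$. Put $\operatorname{gap}_v(c)=\max r_v-r_v(c)$, and let $c^*$ maximize the root score.

We show that each of the following holds with probability at least $1-\eta$:

- **(a)** $\operatorname{gap}_v(c^*_v)\le1$ at every node.
- **(b)** Every internal non-root node has at most $K$ candidates with gap at most $4$.
- **(c)** Every root candidate other than $c^*$ has gap greater than $\eta$.

Define probability vectors $\pi_v\propto e^{\beta r_v}$ and $\mu_v=\bigotimes_{w\text{ child}}\pi_w$. Condition on the seeds at levels below $v$. Up to an additive constant, $-r_v(c)=\log(\mathsf E_v(c)/\mu_v(c))$, so Lemma 5 applies. Its last assertion gives (c), and gives (b) by a union bound over at most $hk$ nodes.

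Let $\mathbb E_v$ average over the seeds at $v$ alone. Since $\beta\ge2$, Lemma 5 also gives

$$
\mathbb E_v\,\pi_v(c)\le\mathbb E_v\,e^{-2\operatorname{gap}_v(c)}\le\int_0^\infty2e^{-2t}e^t\mu_v(c)\,dt=2\mu_v(c). \tag{10}
$$

At a leaf, $\operatorname{gap}_i(c)\ge(c-\xi_i)^2/2-1/8$, and hence $\sum_ce^{-2\operatorname{gap}_i(c)}\le e^{1/4}(1+\sqrt\pi)<4$. Together with (10), this shows that every node $w$ satisfies

$$
\mathbb E\,\pi_w\{\operatorname{gap}_w>1\}\le4e^{2-\beta}.
$$

Given the lower seeds, $c^*$ has law $\mu_{\rm root}$. The marginal of each $\mu_v$ on a child is that child's $\pi$. Applying (10) at each node strictly between the root and $w$, from the top down, yields

$$
\Pr[\operatorname{gap}_w(c_w^*)>1]\le2^h\cdot4e^{2-\beta}=\frac\eta{hk}.
$$

This proves (a). At the leaves, (a) implies $\|c^*-\xi\|_\infty\le3/2$.

**The algorithm.** Assume (a)–(c) and accurate answers. At each node $v$ of level $j<h$, we maintain a list containing $c_v^*$. We know the scores on this list within $4\beta^j\Delta$, up to a common additive constant.

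The first round estimates each $\xi_i$ by some $\hat\xi_i$. The leaf list consists of the candidates within $2$ of $\hat\xi_i$, with estimated scores $c\hat\xi_i-c^2/2$. This establishes the invariant at level zero.

At a node $v$ of level $j+1$, form the product of the children's lists. Up to a common constant, the recursion gives all its scores within $4b\beta^{j+1}\Delta\le\eta/3$. At the root, output the estimated maximizer, which is $c^*$ by (c).

At any other node, keep the candidates within $2$ of the estimated maximum. By (a), $c_v^*$ is kept. Every kept candidate has true gap at most $1+2+2\eta/3<4$, so by (b) at most $K$ are kept. The algorithm aborts if this limit is ever exceeded.

Fix a kept candidate $c^0$, and query $(c-c^0)/4$ for every other kept $c$. These vectors have entries in $[-1,1]$. Nodes on one level have disjoint leaves, so all their queries form one batch of overlap $K$. The answers give the score differences within $4\beta^{j+1}\Delta$, which restores the invariant. Levels $0,\dots,h-1$ use one round each. ∎

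### 3. From Reproducible Outcomes to Features

**Lemma 1.** *Let $0<\varepsilon\le1/2$ and $2^H\ge384\,\varepsilon^{-4}$. Let $Y,Y'$ be the measured outputs of two independent runs of a circuit on the same random input. Suppose that an event $\mathcal G$ implies $Y=Y'$, and that*

$$
\Pr[\mathcal G]\ge1-\varepsilon^2/36,\qquad\Pr[\mathcal G,\,Y=c]\le2^{-H}\quad\text{for all }c.
$$

*After adding hidden qubits and changing the last reservoir, there are $d\ge\varepsilon^22^H/96$ Pauli $Z$-strings satisfying (5).*

*Proof.* Put $\delta=\varepsilon/6$ and $r=\lceil\log_2(1/\varepsilon)\rceil$. Let $n=2n'+r$, where $n'$ is the largest integer with $2^n\le\delta2^{H-1}$. Then $4^{n'}\ge\varepsilon^22^H/96\ge4^r$.

**A uniform output.** Call $c$ reliable if $\Pr[\mathcal G,Y=c]\ge(1-\delta)\Pr[Y=c]$. By Markov's inequality, reliable values have total probability at least $1-\delta$. Each has probability at most $2^{1-H}\le\delta2^{-n}$.

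Greedily fill $2^n$ disjoint bins with reliable values, each to a probability between $(1-2\delta)2^{-n}$ and $(1-\delta)2^{-n}$. Let $W\in\mathbb F_2^n$ be the bin of $Y$. If $Y$ lies in no bin, draw $W$ in proportion to the bins' deficits from $2^{-n}$. Then $W$ is exactly uniform, and the last reservoir can compute it into $n$ qubits.

**The covariance.** Put $P_w(x)=\Pr[W=w\mid x]$ and $M_{ww'}=2^n\,\mathbb E[P_wP_{w'}]$. The matrix $M$ is symmetric and stochastic, and $M_{ww}\ge(1-\delta)(1-2\delta)\ge1-3\delta$. Gershgorin's theorem places its spectrum in $[1-\varepsilon,1]$.

The covariance of all $2^n$ $Z$-strings is the Hadamard conjugate of $M$. Every subfamily therefore satisfies the first part of (5).

**The correlations.** Choose a surjective linear map $\lambda:\mathbb F_{2^{n'}}\to\mathbb F_2^r$. Keep the $d=4^{n'}$ strings indexed by

$$
\mathcal S=\{(a,b,\lambda(ab)):a,b\in\mathbb F_{2^{n'}}\}.
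$$

For $(a',b')\ne0$, the map $(a,b)\mapsto\lambda(ab'+a'b+a'b')$ is affine and onto. Hence every nonzero vector is the sum of at most $2^{-r}d\le\varepsilon d$ ordered pairs from $\mathcal S$.

Let $\chi=((-1)^{S\cdot W})_{S\in\mathcal S}$, and let $B$ be a symmetric matrix. Orthogonality of characters and Cauchy–Schwarz give $\operatorname{Var}(\chi^\top B\chi)\le\varepsilon d\|B\|_F^2$.

Since $\phi=\mathbb E[\chi\mid x]$, we have $\mathbb E(\chi-\phi)(\chi-\phi)^\top=I-\Sigma\preceq\varepsilon I$. Using $\|\chi+\phi\|^2\le4d$,

$$
\mathbb E(\chi^\top B\chi-\phi^\top B\phi)^2\le4d\,\mathbb E\|B(\chi-\phi)\|^2\le4\varepsilon d\|B\|_F^2 .
$$

Thus $\operatorname{Var}(\phi^\top B\phi)\le9\varepsilon d\|B\|_F^2$. Take $B=\Sigma^{-1/2}A\Sigma^{-1/2}$, so that $\|B\|_F\le2\|A\|_F$. The supremum of $\operatorname{Var}(z^\top Az)$ over symmetric $A$ with $\|A\|_F=1$ is $\lambda_{\max}(\operatorname{Cov}(z\otimes z))$, which proves (5). ∎

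### 4. The Main Construction

**Theorem 2.** *In each of the following cases, for all sufficiently large $p$, some circuit with $L$ reuploads has $d$ Pauli $Z$-string features satisfying (5) with $\varepsilon=1/\log p$.*

1. *$L\ge\Lambda_p$ and $d\ge(L/\Lambda_p)^p$. The threshold on $p$ does not depend on $L$.*
2. *$L\ge h\ell$ for fixed $h\ge1$ and $\ell\ge2$, and $\log d\ge p^\theta/(\log p)^{O(1)}$, with $\theta$ as in (4).*

*These features are resolved with one shot.*

*Proof.* The last assertion follows from $\sigma_k^2=1-\Sigma_{kk}\le\varepsilon\le1-\varepsilon$.

In each case we choose a vector $\xi(x)$ that is linear in $(\cos x_i)_i$, and set $\eta=\varepsilon^2/(1000h)$. By Fubini's theorem, we can fix a seed for which the conclusion of Proposition 3 holds on a set of inputs of probability at least $1-3\eta$.

Answer each round using Proposition 2 with $\ell$ uploads. The answers take finitely many values, so all measurements and decisions can be deferred and implemented by controlled reservoirs. This uses $h\ell$ uploads, and any further layers are left idle. We will arrange that

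$$
p\,\tau_\ell(R)\le\eta. \tag{11}
$$

Each round then fails with probability at most $2\eta$. Hence two runs satisfy

$$
Y=Y',\qquad\|Y-\xi(x)\|_\infty\le3/2 \tag{12}
$$

except with probability $3\eta+4h\eta\le7\varepsilon^2/1000$.

**Case 1.** Take $k=p$, $\xi_i=Q\cos x_i$ and $h=\lceil\sqrt{\log p/\log\log p}\,\rceil$. Then $\beta,K=O(\log p)$ and $\Delta^{-1}=\exp(O(\sqrt{\log p\log\log p}))$.

The cosine sums are needed within $\Delta/Q$, so $R\le Q\exp(O(\sqrt{\log p\log\log p}))$. By (6), the choice $\ell=\lceil4eR+\log_2(p/\eta)\rceil$ ensures (11). If the constant in $\Lambda_p$ is large enough, then $h\ell\le Q\Lambda_p/64$ for all $Q\ge1$. We take $Q=64L/\Lambda_p$.

Since $\mathbb E|\sin x_i|^{-1/2}\le2$, Markov's inequality gives $\prod_i|\sin x_i|\ge16^{-p}$ except with probability $2^{-p}$. Let $\mathcal G$ be the intersection of this event with (12). On this set of inputs, the density of $(\cos x_i)_i$ is at most $(16/\pi)^p$. Therefore

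$$
\Pr[\mathcal G,\,Y=c]\le(16/\pi)^p(3/Q)^p\le(16/Q)^p .
$$

For large $p$, Lemma 1 gives $d\ge\varepsilon^2(Q/16)^p/96\ge(L/\Lambda_p)^p$.

**Case 2.** Take $k=\lfloor p^\theta/(\log p)^{C_1}\rfloor$ disjoint blocks of size $B=\lfloor p/k\rfloor$, and put

$$
\xi_a=\frac{10}{\sqrt B}\sum_{i\in\text{block }a}\cos x_i,\qquad Q=10\sqrt B .
$$

The cosine sums are now needed only within $\Delta\sqrt B/10$. Since $\theta(\frac1h+\frac12)=\frac12-\frac1{\ell+1}$,

$$
R\le(\log p)^{C_2}\,k^{1/h}\sqrt{k/p}\le p^{-1/(\ell+1)}(\log p)^{C_2-C_1/2},
$$

where $C_2$ depends only on $h$. For large $C_1$, (6) implies (11).

The $\xi_a$ are independent, and each converges in law to a centred Gaussian of variance $50$. For large $p$, each therefore lies in any given interval of length $3$ with probability at most $1/2$. Apply Lemma 1 to the event (12) with $H=k$. This gives $\log d\ge k\log2-O(\log\log p)$. ∎

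The choices $(h,\ell)=(1,2)$ and $h=\ell=\lfloor\sqrt L\rfloor$ give the first two rows of the table.

## E. Technical Details

**Lemma 2 (Young's inequality on a box).** *Let $g,g'\ge0$ be supported on $\{0,\dots,L\}^p$, and put $(g\star g')(\omega)=\sum_jg_jg'_{j+\omega}$. For $q\ge1$,*

$$
\|g\star g'\|_q\le\vartheta\big(q/(21L^2)\big)^{p/q}\,\|g\|_2\,\|g'\|_2 .
$$

*Proof.* First let $p=1$, with both vectors normalized. Joining the points of $\{0,\dots,L\}$ at distance $n$ gives paths with at most $\lfloor L/n\rfloor+1$ vertices. The top eigenvalue of a path yields

$$
\langle g',T_ng'\rangle\le\cos\frac\pi{\lfloor L/n\rfloor+2}.
$$

For $1\le n\le2L$, the angle between $g'$ and $T_ng'$ is thus at least $\pi n/(5L)$.

The correlation vanishes for $|r|>L$. For $|r|\le L$, write $(g\star g')(r)=\cos\theta_r$ with $\theta_r\in[0,\pi/2]$, and let $r_0$ minimize $\theta_r$. The triangle inequality for angles gives $2\theta_r\ge\pi|r-r_0|/(5L)$. Hence $\cos\theta_r\le e^{-\theta_r^2/2}\le e^{-(r-r_0)^2/(21L^2)}$, which proves the case $p=1$.

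For larger $p$, slice $g$ and $g'$ along the last coordinate. Let $G_t$ and $G'_t$ be the Euclidean norms of the slices. The triangle inequality and induction give

$$
\|(g\star g')(\cdot,r)\|_q\le\vartheta\big(q/(21L^2)\big)^{(p-1)/q}\,(G\star G')(r).
$$

Now apply the case $p=1$ to $G$ and $G'$. ∎

**Lemma 3 (One input).** *If $p=1$, every circuit with $L$ uploads satisfies $\operatorname{Tr}\mathcal A^q\le\vartheta(q/(4L^2))$.*

*Proof.* The operator $\mathcal A$ has rank at most $2L+1$ and eigenvalues $1=a_1\ge a_2\ge\cdots$. The matrices $M(y)=\bar\rho^{-1/2}\psi(y)\psi(y)^\dagger\bar\rho^{-1/2}$ form a POVM on the support of $\bar\rho$.

For real $f$, put $O=\mathbb E_y[f(y)M(y)]$ and $F=\mathcal Af=\langle O\rangle$. Kadison's inequality gives $O^2\preceq\mathbb E_y[f(y)^2M(y)]$.

Let $\varphi=e^{-\mathrm iLx/2}\psi$. Bernstein's inequality gives $\|\varphi'(x)\|\le L/2$. Since $F'=2\operatorname{Re}\langle\varphi',(O-F)\varphi\rangle$, we have $|F'|^2\le L^2(\langle O^2\rangle-F^2)$. Averaging over $x$,

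$$
\|F'\|^2\le L^2\big(\|f\|^2-\|F\|^2\big).
$$

Let $1\le j\le L$. In the span of the top $2j$ eigenfunctions, choose $f\ne0$ such that $F$ is orthogonal to the $2j-1$ modes of degree below $j$. Then $\|F'\|\ge j\|F\|$ and $\|F\|\ge a_{2j}\|f\|$. It follows that

$$
a_{2j+1}\le a_{2j}\le(1+j^2/L^2)^{-1/2}\le e^{-j^2/(4L^2)}.
$$

Summing the $q$-th powers completes the proof. ∎

**Lemma 4 (State preparation).** *A vector polynomial $\chi=\sum_{j=0}^\ell v_je^{\mathrm ijx}$ of unit norm for all $x$ can be prepared with $\ell$ uploads.*

*Proof.* We use the standard layer-stripping argument [24]. The case $\ell=0$ is immediate. For $\ell\ge1$, the top Fourier coefficient of $\|\chi\|^2$ gives $v_0\perp v_\ell$.

Let $\Pi$ project onto the span of $v_\ell$. Then $(I-\Pi+e^{-\mathrm ix}\Pi)\chi$ is a unit polynomial of degree at most $\ell-1$. By induction, it remains to apply $I-\Pi+e^{\mathrm ix}\Pi$. Starting with the encoding qubit in $|0\rangle$, flip it on the range of $\Pi$, upload once, and undo the flip. ∎

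**Lemma 5 (Exponential race).** *Let $\mu$ be a positive probability vector, and let the $Z_c$ be independent exponential variables with rates $\mu(c)$. Put $\operatorname{gap}(c)=\log(Z_c/\min Z)$. The minimizer has law $\mu$. For $t\ge0$ and integers $K\ge1$,*

$$
\Pr[\operatorname{gap}(c)\le t]\le e^t\mu(c),\qquad\Pr\big[\#\{c:\operatorname{gap}(c)\le t\}>K\big]\le(1-e^{-t})^K .
$$

*Proof.* The variable $e^{-t}Z_c$ is smaller than all other $Z_{c'}$ with probability $e^t\mu(c)/(e^t\mu(c)+1-\mu(c))$. This proves the first two assertions.

For the third, realize $Z_c$ as the first arrival with mark $c$ in a unit-rate Poisson process with independent marks of law $\mu$. Given the first arrival time $T$, the number of further arrivals up to $e^tT$ is Poisson with mean $(e^t-1)T$. Since $T$ is standard exponential, this number is geometric, and it is at least $K$ with probability $(1-e^{-t})^K$. ∎
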